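\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\htheta}{\widehat{\theta}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\proofend}{\hfill\mbox{$\Box$}\medskip}
\numberwithin{equation}{section}

\theoremstyle{change} \theorembodyfont{\em}
\newtheorem{Lem}{Lemma.}[section]
\newtheorem{Thm}[Lem]{Theorem.}
\newtheorem{Pro}[Lem]{Proposition.}
\newtheorem{Cor}[Lem]{Corollary.}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark.}

\begin{document}

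\begin{center}
{\bfseries\Large Strong consistency of least squares estimators\\
for one-factor diffusion models under the minimal condition}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider continuous time linear regressions whose regressors are arbitrary functions of a one-dimensional diffusion.
We prove that the least squares estimator always converges almost surely, and that a linear combination of its coordinates is strongly consistent whenever its standard error tends to zero, with an iterated logarithm bound valid at all times simultaneously.
No ergodicity, moment or eigenvalue growth condition is needed.
Consequently, the maximum likelihood estimator of a linearly parametrized drift of a scalar diffusion is strongly consistent as soon as any consistent estimator exists.
We apply the result to the Heston model in all three regimes, and show that it fails in dimension two.
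\end{abstract}

\section{Introduction}

Many models of financial mathematics are driven by a single diffusion factor and have a drift which is linear in the unknown parameters.
A basic example is the Heston model
\begin{equation}\label{Heston}
\begin{cases}
\dd Y_t=(a-bY_t)\,\dd t+\sigma_1\sqrt{Y_t}\,\dd W_t,\\
\dd X_t=(\alpha-\beta Y_t)\,\dd t+\sigma_2\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{cases}\qquad t\geq0,
\end{equation}
with $a,\sigma_1,\sigma_2>0$, $b,\alpha,\beta\in\RR$, $|\varrho|<1$ and independent standard Wiener processes $W$ and $B$.
Barczy, Nyul and Pap \cite{BNP} derived strong consistency of the least squares estimator (LSE) of $(a,b,\alpha,\beta)$ for $b>0$ from the ergodic theorem.
Barczy and Pap \cite{BP} treated the maximum likelihood estimator (MLE) separately for $b>0$, $b=0$ and $b<0$, and in several cases obtained weak consistency only.
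For other scalar diffusions the theory also proceeds regime by regime, see, e.g., Kutoyants \cite{Kut} and H\"opfner and Kutoyants \cite{HK}.

In this paper we show that strong consistency needs no information on the regime.
Let $Y$ be any one-dimensional diffusion driven by $W$, and suppose that we observe $Y$ together with
\begin{equation}\label{regression}
\dd R_t=\theta^\top f(Y_t)\,\dd t+h(Y_t)\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr),
\end{equation}
where $\theta\in\RR^p$, $\varrho\in[-1,1]$, and $f$, $h$ are Borel functions with values in $\RR^p$ and $[-1,1]$.
Estimation of the drift of $Y$ itself corresponds to $\varrho=1$.
The LSE of $\theta$, and the nominal standard error of $v^\top\htheta_T$ for a fixed $v\ne0$, are
\[
\htheta_T:=I_T^{-1}\int_0^Tf(Y_t)\,\dd R_t,\qquad s_T:=(v^\top I_T^{-1}v)^{1/2},\qquad\text{where}\quad I_T:=\int_0^T(ff^\top)(Y_t)\,\dd t .
\]
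Our main result, Theorem \ref{Thm_main}, states that with probability at least $1-\ee^{-x}$,
\begin{equation}\label{main}
|v^\top(\htheta_T-\theta)|^2\leq s_T^2\bigl(C_p+C\log(1+|\log s_T|)+Cx\bigr)\qquad\text{for all $T$ with $I_T$ invertible.}
\end{equation}
Here $C$ is an absolute constant and $C_p$ depends only on $p$.
In particular, $v^\top\htheta_T\to v^\top\theta$ almost surely on the event $\{s_T\to0\}$.
For the MLE of the drift of $Y$ this condition is minimal, since without it no consistent estimator exists, see Theorem \ref{Thm_equiv}.

For non-random regressors, strong consistency under the sole condition $s_T\to0$ is the theorem of Anderson and Taylor \cite{AT} and of Lai, Robbins and Wei \cite{LRW}.
For regressors depending on the past noise it is false.
Lai and Wei \cite{LW} proved strong consistency when $\lambda_{\min}(I_T)\to\infty$ and $\log\lambda_{\max}(I_T)/\lambda_{\min}(I_T)\to0$, and gave an example of inconsistency in which this ratio has a finite positive limit.
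Their condition already fails for the MLE in the critical Heston model with $2a>\sigma_1^2$.
General time-uniform bounds for vector martingales likewise contain a log-determinant or a condition number, see de la Pe\~na, Klass and Lai \cite{PKL} and Janz \cite{Janz}.
Chen et al.\ \cite{CQRZ} showed that for $p>1$ there is no non-trivial scale-invariant bound for arbitrary adapted regressors.
By \eqref{main}, regressors generated by a one-dimensional diffusion behave in this respect like non-random ones, however fast the other directions of $I_T$ grow.
To our knowledge this is new for every $p\geq2$; the case $p=1$ is the strong law for martingales.

In Section \ref{Prel} we recall the facts we need on time changes and local times.
In Section \ref{sec_exp} we bound a self-normalized stochastic integral at the time when an additive functional reaches an exponential level.
Such a bound alone cannot give \eqref{main}: when a nuisance regressor grows quickly, the self-normalized integral can fluctuate arbitrarily often while $s_T$ hardly changes.
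Section \ref{sec_mod} contains the main idea.
The precision $s_T^{-2}$ is an infimum of additive functionals, and we show that a bounded number of them, chosen in advance, suffice to increase it by a definite fraction of any prescribed amount, with high probability and without overshooting.
This permits chaining along a tree of stopping times.
Section \ref{sec_cons} is devoted to strong consistency, its converse and a two-dimensional counterexample, and Section \ref{sec_Heston} to the Heston model.
Several auxiliary devices are borrowed: Gaussian mixtures of exponential supermartingales (see \cite{PKL}), the determinant inequality of Ball and Barthe (see \cite{Bar}), Auerbach bases, shifted dyadic grids, the updating identity of recursive least squares, and the fact that large triangular $0$--$1$ matrices have large approximate rank (see \cite{ALSV}).
Our constants are far too large for practical confidence intervals.

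\section{Preliminaries}\label{Prel}

The letters $c,c_0,c_1,C$ denote positive absolute constants, and $C_p,K_p$ depend only on $p$.
The values of $C$ and $C_p$ may change from line to line.
We write $\preceq$ for the order of symmetric matrices.
A step function is a finite linear combination of indicators of bounded intervals.
For a standard Wiener process $Z$, we denote by $L_t^z$ its local time (occupation density) and by $H_m$ its hitting time of $m$.

Throughout we make the following assumption.
\begin{itemize}
\item[(A)] $Y$ is a regular conservative diffusion on an interval $E$, satisfying $\dd Y_t=\mu(Y_t)\,\dd t+\sigma(Y_t)\,\dd W_t$.
In the interior of $E$ we have $\sigma>0$, and $(1+|\mu|)/\sigma^2$ is locally integrable.
Endpoints which belong to $E$ are instantaneously reflecting.
The initial value $Y_0$ is independent of $W$, the process $B$ is independent of $(Y,W)$, and $\int_0^T\|f(Y_t)\|^2\,\dd t<\infty$ almost surely for every $T$.
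\end{itemize}

First we recall the representation of $Y$ by a time change, see Kallenberg \cite[Chapter 23]{Kal}, combined with the change of variables in stochastic integrals.

\begin{Thm}\label{Thm_time}
Let $Y_0$ be non-random, and let $\fs$ be a scale function of $Y$ with $\fs(Y_0)=0$.
For a Borel function $g$ on $E$, put $\widetilde g:=(g/(\fs'\sigma))\circ\fs^{-1}$ in the interior of $\fs(E)$, and $\widetilde g:=0$ elsewhere.
On an extension of the probability space there are a standard Wiener process $Z$ and an increasing family of finite stopping times $A_T$ such that $\fs(Y_T)=Z_{A_T}$ and
\[
\int_0^Tg(Y_t)^2\,\dd t=\int_0^{A_T}\widetilde g(Z_t)^2\,\dd t,\qquad \int_0^Tg(Y_t)\,\dd W_t=\int_0^{A_T}\widetilde g(Z_t)\,\dd Z_t,
\]
the second identity holding when the first integral is finite.
Further, $A_\infty$ is the first time at which $Z$ hits an endpoint of $\fs(E)$ not belonging to $\fs(E)$, and $A_\infty=\infty$ if no such endpoint is finite.
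\end{Thm}

For $y<m$, let $\Lambda_{y,m}$ be the local time field of a Wiener process started at $y$ and stopped on hitting $m$.
The next result collects the first Ray--Knight theorem and the decomposition of a Brownian path at its maximum, see Revuz and Yor \cite[Sections XI.2 and XII.4]{RY}.

\begin{Thm}\label{Thm_RK}
{\rm(i)} The process $t\mapsto\Lambda_{y,m}(m-t)$ is a squared Bessel process started at $0$, of dimension $2$ on $[0,m-y]$ and of dimension $0$ afterwards.

\noindent{\rm(ii)} For every measurable $F\geq0$, with $\Lambda_{0,m}$ and $\Lambda_{y,m}$ independent,
\[
\int_0^\infty\EE F\Bigl(Z_t,\max_{[0,t]}Z,L_t\Bigr)\dd t=2\int_0^\infty\!\!\int_{-\infty}^m\EE F(y,m,\Lambda_{0,m}+\Lambda_{y,m})\,\dd y\,\dd m .
\]
\end{Thm}

For $M\in\RR^p$ and a positive semidefinite matrix $J$, put
\[
Q(M,J):=\sup_{\lambda\in\RR^p}(2\lambda^\top M-\lambda^\top J\lambda)\in[0,\infty].
\]
This is the best constant in the inequality $(\lambda^\top M)^2\leq Q\,\lambda^\top J\lambda$, and it equals $M^\top J^{-1}M$ if $J$ is invertible.
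Thus $\sqrt{Q(\cdot,J)}$ satisfies the triangle inequality, and
\begin{equation}\label{subadd}
Q(M+M',J+J')\leq Q(M,J)+Q(M',J').
\end{equation}

At a hitting time, the information matrix is comparable with its mean.

\begin{Lem}\label{Lem_comp}
Let $g\in L^2([0,m],\RR^p)$, $J:=\int_0^m(gg^\top)(z)L^z_{H_m}\dd z$ and $G:=\EE J=2\int_0^m(gg^\top)(z)(m-z)\,\dd z$.
Then $\PP(\delta G\preceq J\preceq\delta^{-1}G)\geq1-3p\sqrt\delta$ for all $\delta\in(0,1)$.
\end{Lem}

\noindent{\bf Proof.}
Restricting to the range of $G$ and changing the basis, we may suppose that $G$ is the unit matrix.
Then $\nu(\dd z):=2(m-z)\|g(z)\|^2\dd z$ has mass at most $p$.
By Theorem \ref{Thm_RK}, each $e_z:=L_{H_m}^z/(2(m-z))$ is standard exponential.
For a unit vector $\lambda$, the number $\lambda^\top J\lambda$ is the average of $e_z$ under a probability measure dominated by $\nu$.
Hence $\lambda_{\max}(J)\leq\int e_z\,\nu(\dd z)$ and, by Jensen's inequality, $\lambda_{\min}(J)^{-1/2}\leq\int e_z^{-1/2}\nu(\dd z)$.
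These bounds have expectations at most $p$ and $\sqrt\pi\,p$, and Markov's inequality applies.
\proofend

\section{Self-normalized integrals at exponential times}\label{sec_exp}

We start with squared Bessel processes.

\begin{Lem}\label{Lem_Bessel}
Let $U$ be a Wiener process in $\RR^d$, $d\in\{2,4\}$, whose initial law is invariant under orthogonal maps, and let $g$ be an $\RR^p$-valued step function.
Put $M:=\int_0^\infty g(t)\,U_t^\top\dd U_t$ and $J:=\int_0^\infty(gg^\top)(t)\|U_t\|^2\dd t$.
Then $\EE\ee^{Q(M,J)/8}\leq2^p$.
\end{Lem}

\noindent{\bf Proof.}
We may suppose that $\int_0^\infty gg^\top\dd t$ is invertible.
Split $U=(U',U'')$ into two halves of dimension $d/2$, and accordingly $M=M'+M''$, $J=J'+J''$.
Given $U_0$ and $U''$, the variable $\exp(\lambda^\top M'-\frac12\lambda^\top J'\lambda)$ has expectation at most $1$.
Integrating $\lambda$ against the centered normal law with covariance $(J'')^{-1}$, we get
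\begin{equation}\label{mixture}
\EE\exp\Bigl(\tfrac12Q(M',J)+\tfrac12\log\det(J^{-1}J'')\Bigr)\leq1 .
\end{equation}
Now condition on the process $\|U\|$, which determines $M$ and $J$.
Since $Q(M,J)\leq2Q(M',J)+2Q(M'',J)$, by symmetry the conditional expectation of $Q(M',J)$ is at least $Q(M,J)/4$.

Take a basis $\lambda_1,\ldots,\lambda_p$ which is orthonormal for $J$ and orthogonal for $J''$.
Jensen's inequality for the probability densities $(\lambda_i^\top g)^2\|U\|^2$ yields
\[
\log\det(J^{-1}J'')=\sum_{i=1}^p\log(\lambda_i^\top J''\lambda_i)\geq\int_0^\infty\log\Bigl(\frac{\|U''_t\|^2}{\|U_t\|^2}\Bigr)\,g(t)^\top J^{-1}g(t)\,\|U_t\|^2\,\dd t .
\]
Given the process $\|U\|$, the direction of $U_t$ is uniform, so the last logarithm has conditional mean $-\log4$ if $d=2$, and $-1$ if $d=4$.
Its weight is a function of $\|U\|$ with integral $p$.
The conditional Jensen inequality in \eqref{mixture} gives $\EE\exp(Q(M,J)/8-p\log2)\leq1$.
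\proofend

The next lemma is deterministic.
It says that, seen from a typical point, a finite-dimensional space of functions lives on few dyadic scales.
Put $D_k(m):=(m-2^{-k},m-2^{-k-1}]$ for $k\in\ZZ_+$.

\begin{Lem}\label{Lem_scales}
Let $V$ be a space of dimension at most $p$ of bounded Borel functions vanishing outside $[0,1]$, and let $q:=1.001$.
There are sets $\cK(m)\subset\ZZ_+$, $m\in(0,1)$, such that
\[
\int_0^m|\varphi|\leq2\sum_{k\in\cK(m)}\int_{D_k(m)}|\varphi|\quad\text{for all $\varphi\in V$,}\qquad\text{and}\qquad\int_0^1q^{|\cK(m)|/2}\,\dd m\leq C_p .
\]
\end{Lem}

\noindent{\bf Proof.}
Write $x_k:=\int_{D_k(m)}|\varphi|$, and let $k\in\cK(m)$ if some $\varphi\in V$ satisfies
\begin{equation}\label{active}
18x_k>\sum_{j\leq k+2}2^{(j-k)/4}x_j .
\end{equation}
Summing the opposite inequality over $k\notin\cK(m)$, and using $\sum_{k\geq j-2}2^{(j-k)/4}<9$, we obtain the first assertion.

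For $t\in\RR$, put $\|\varphi\|_t:=\int_{-\infty}^t|\varphi(z)|(t-z)^{-1/4}\dd z$.
Call $k$ \emph{heavy at} $t$ if, for some $\varphi\in V$, the region $2^{-k-2}<t-z\leq2^{-k}$ contributes more than $10^{-5}\|\varphi\|_t$ to this integral.
Modulo the null space of $\|\cdot\|_t$, Auerbach's lemma gives a basis $(\varphi_i)$ of unit vectors with $|\varphi|\leq\|\varphi\|_t\sum_i|\varphi_i|$ almost everywhere on $(-\infty,t)$.
Each point lies in at most two of the regions, so at most $2\cdot10^5p$ indices are heavy at any $t$.

Consider the dyadic grid and its translate by $1/3$, with cells of length $2^{-n}$ in generation $n\geq0$.
Endpoints of generation $n$ from different grids are at least $2^{-n}/3$ apart.
Hence, for $k\geq2$, the interval $[m-2^{-k},m]$ lies in a cell of generation $k-2$ of one of the grids.
Call a cell of generation $k-2$ \emph{marked} if it contains such an interval for some $m$ with $k\in\cK(m)$.
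Then $|\cK(m)|-2$ is at most the number of marked cells of the two grids containing $m$.
By the Cauchy--Schwarz inequality, it suffices to fix one grid and show that the mean of $q^{\#\{\text{marked cells containing }t\}}$ over a cell of generation $0$ is at most $C_p$.

Let $D$ be a marked cell of generation $n=k-2$.
Fix a corresponding $m$, and a function $\varphi$ satisfying \eqref{active} with $x_k=1$.
The interval $D_{k+2}(m)\subset D$ contains a cell $D^*$ of generation $n+6$.
Let $\nu$ be the measure $|\varphi|\,\dd z$ on $D_{k+1}(m)\cup D_{k+2}(m)$; its mass is less than $18$.
For $l\geq0$, let $F_l$ be the union of those subcells of $D$ of generation $k+l$ which, together with their left neighbour, have $\nu$-measure above $10^42^{-l/2}$.
There are at most $36\cdot10^{-4}2^{l/2}$ of them, so $|F_l|/|D|\leq9\cdot10^{-4}2^{-l/2}$.

If $t\in D^*\setminus\bigcup_lF_l$, then $k$ is heavy at $t$.
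Indeed, $D_k(m)$ lies in the relevant region and contributes at least $2^{k/4}$.
On the other hand, $t-z\geq2^{-j-2}$ on $D_j(m)$ for $j\leq k$, and $\nu((t-2^{-k-l},t])\leq10^42^{-l/2}$ for all $l$, whence
\[
\|\varphi\|_t\leq\sum_{j\leq k}2^{(j+2)/4}x_j+\sum_{l\geq0}2^{(k+l+1)/4}10^42^{-l/2}<10^5\,2^{k/4}.
\]

Fix $n_0$, and let $\Pi_n(t)$ be the product over $n\leq i<n_0$ of the following factors: a factor $q$ if the cell of generation $i$ containing $t$ is marked, and a factor $10^{-3}$ if $i+2$ is heavy at $t$.
We check by backward induction that $\Pi_n$ has mean at most $1$ on every cell of generation $n$.
This is trivial for $n\geq n_0$, and on an unmarked cell $\Pi_n\leq\Pi_{n+1}$.
On a marked cell $D$,
\[
\Pi_n\leq10^{-3}q\,\Pi_{n+1}+q^6\,\Pi_{n+6}\one_{D\setminus D^*}+\sum_{l\geq0}q^{l+2}\,\Pi_{n+l+2}\one_{F_l},
\]
and the mean of the right hand side is at most $10^{-3}q+\frac{63}{64}q^6+9\cdot10^{-4}\sum_lq^{l+2}2^{-l/2}<1$.
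Since $\Pi_0$ contains at most $2\cdot10^5p$ factors $10^{-3}$, letting $n_0\to\infty$ finishes the proof.
\proofend

Let $Z$ and $Z'$ be independent standard Wiener processes, and $\overline Z:=\varrho Z+\sqrt{1-\varrho^2}Z'$.

\begin{Pro}\label{Pro_exp}
Let $g$ be an $\RR^p$-valued step function, and let $k\geq0$ be a step function with $\int k>0$.
Let $\zeta$ be the time at which $\int_0^tk(Z_s)\,\dd s$ first exceeds an independent standard exponential variable.
Then
\[
\EE\exp\biggl(c_0\,Q\Bigl(\int_0^\zeta g(Z_t)\,\dd\overline Z_t,\int_0^\zeta(gg^\top)(Z_t)\,\dd t\Bigr)\biggr)\leq C_p .
\]
\end{Pro}

\noindent{\bf Proof.}
Denote the self-normalized quantity by $Q$.
It is at most the sum of the corresponding quantities for the integrators $Z$ and $Z'$.
Given $(Z,\zeta)$, the second is chi-square with at most $p$ degrees of freedom.
By \eqref{subadd}, symmetry and H\"older's inequality, we may therefore suppose that $\varrho=1$ and that $g$ vanishes on $(-\infty,0]$.
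With $y:=Z_\zeta$ and $\ell:=L_\zeta$, Tanaka's formula shows that
\begin{equation}\label{Tanaka}
Q=Q\Bigl(\int_0^{y^+}g\,\dd z+\frac12\int_0^\infty g\,\dd\ell,\ \int_0^\infty gg^\top\ell\,\dd z\Bigr),
\end{equation}
where the Stieltjes integral is a finite sum.
For $0\leq y<m$, let $\pi(y,m)\geq1$ be the expectation of $\ee^{4c_0Q}$ when \eqref{Tanaka} is evaluated at $\ell=\Lambda_{0,m}+\Lambda_{y,m}$.

First we show that, for small enough $c_0$,
\begin{equation}\label{average}
\frac1r\int_y^{y+r}\pi(y,m)\,\dd m\leq C_p,\qquad y\geq0,\ r>0 .
\end{equation}
By Theorem \ref{Thm_RK} and the additivity of squared Bessel processes, $t\mapsto\ell(m-t)$ has dimension $4$ on $[0,m-y]$ and dimension $2$ on $[m-y,m]$.
Represent these two pieces as in Lemma \ref{Lem_Bessel}, and let $(M_4,J_4)$ and $(M_2,J_2)$ be the pairs associated with $g(m-\cdot)$.
The arguments in \eqref{Tanaka} become $-M_2-M_4-2\int_y^mg\,\dd z$ and $J_2+J_4$.
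Thus
\[
Q\leq Q(M_2,J_2)+2Q(M_4,J_4)+8Q^*,\qquad Q^*:=Q\Bigl(\int_y^mg\,\dd z,J_4\Bigr).
\]
Lemma \ref{Lem_Bessel} handles the first two terms.

For the third, translation and Brownian scaling reduce us to $y=0$, $r=1$.
Let $U$ be the $4$-dimensional Wiener process above, continued for all times, and put $\eta_j:=\int_{2^{-j-1}}^{2^{-j}}\|U_t\|^{-2}\dd t$.
Lemma \ref{Lem_scales} for $V=\{\lambda^\top g\one_{[0,1]}:\lambda\in\RR^p\}$ and the Cauchy--Schwarz inequality give $Q^*\leq4\sum_{j\in\cK(m)}\eta_j$.
By It\^o's formula, $\|U_t\|^{-1}\exp(\frac12\int_2^t\|U_s\|^{-2}\dd s)$, $t\geq2$, is a positive local martingale.
Hence, with expectations conditional on $U_1=z$,
\[
\Bigl(\EE\ee^{\frac14\int_2^4\|U_t\|^{-2}\dd t}\Bigr)^2\leq\EE\|U_2\|^{-1}\,\EE\|U_4\|\leq\min(1,\|z\|^{-1})\bigl(\|z\|+\sqrt{12}\bigr)\leq9 .
\]
By scaling, $\EE(\ee^{\eta_j/4}\mid U_t,\,t\leq2^{-j-2})\leq3$.
Separating even and odd $j$, we get $\EE\ee^{Q^*/32}\leq3^{|\cK(m)|/2}$.
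By Jensen's inequality, $\EE\ee^{c_1Q^*}\leq q^{|\cK(m)|/2}$ for a small $c_1$.
Now Lemma \ref{Lem_scales} and H\"older's inequality yield \eqref{average}.

By the Feynman--Kac formula, $\EE\exp(-\int k\Lambda_{y,m})=\psi(y)/\psi(m)$, where $\psi$ is positive and non-decreasing, $\psi(0)=1$ and $\psi''=2k\psi$.
Part (ii) of Theorem \ref{Thm_RK} gives
\[
\EE\ee^{c_0Q}=2\int_0^\infty\!\!\int_{-\infty}^mk(y)\,\EE\bigl(\ee^{-\int k\ell}\,\ee^{c_0Q}\bigr)\dd y\,\dd m,\qquad\ell=\Lambda_{0,m}+\Lambda_{y,m}.
\]
For $y\geq0$, H\"older's inequality bounds the inner expectation by
\[
\bigl(\psi(y)/\psi(m)^2\bigr)^{3/4}\pi(y,m)^{1/4}\leq\psi(y)\psi(m)^{-3/2}\pi(y^+,m).
\]
The last bound also holds for $y<0$, because the passage from $y$ to $0$ does not affect $Q$ and contributes the factor $\psi(y)$.
Since $\psi^{-3/2}$ is non-increasing, \eqref{average} allows us to replace $\pi$ by $C_p$ in the integral over $m\in(y^+,\infty)$.
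Consequently, $\EE\ee^{c_0Q}\leq C_p\int_0^\infty\psi'(m)\psi(m)^{-3/2}\dd m\leq2C_p$.
\proofend

\section{A modulus of continuity for the LSE}\label{sec_mod}

By \eqref{regression}, $\htheta_T-\theta=I_T^{-1}M_T$ with $M_T:=\int_0^T(hf)(Y_t)(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t)$.
Let $\cH:=\{u\in\RR^p:v^\top u=1\}$.
When $I_T$ is invertible, put
\begin{equation}\label{defPhi}
\Phi_T:=\min_{u\in\cH}u^\top I_Tu=s_T^{-2},\qquad u_T:=\Phi_TI_T^{-1}v,\qquad N_T:=u_T^\top M_T .
\end{equation}
Here $u_T$ is the minimizer, $\Phi$ is continuous and non-decreasing, and $v^\top(\htheta_T-\theta)=N_T/\Phi_T$.
For non-random regressors and $h=1$, $N$ is a Wiener process run by the clock $\Phi$.
We show that, up to constants, it retains L\'evy's modulus of continuity in general.

We first work in the following \emph{elementary model}.
The functions $f$ and $h$ are step functions, $|h|\leq1$, the coordinates of $f$ are linearly independent in $L^2(\RR)$, $\Gamma$ is positive definite, and
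\[
I_t:=\Gamma+J_t,\qquad J_t:=\int_0^t(ff^\top)(Z_s)\,\dd s,\qquad M_t:=\int_0^t(hf)(Z_s)\,\dd\overline Z_s .
\]
We define $\Phi$, $u$, $N$ by \eqref{defPhi}.
By recurrence, $\lambda_{\min}(J_t)\to\infty$.
Put $Q[s,t]:=Q(M_t-M_s,J_t-J_s)$.
As $|h|\leq1$, Proposition \ref{Pro_exp} with $g=hf$ applies to $Q[0,\zeta]$.

\begin{Lem}\label{Lem_two}
In the elementary model, if $s\leq t$ and $Q[0,s]+Q[s,t]<\infty$, then
\[
|N_t-N_s|^2\leq(\Phi_t-\Phi_s)(Q[0,s]+Q[s,t]).
\]
Almost surely, $N$ is constant on every interval on which $\Phi$ is constant.
\end{Lem}

\noindent{\bf Proof.}
Since $(u_t-u_s)^\top I_su_s=0$, we have
\begin{align*}
\Phi_t-\Phi_s&=(u_t-u_s)^\top I_s(u_t-u_s)+u_t^\top(J_t-J_s)u_t,\\
N_t-N_s&=(u_t-u_s)^\top M_s+u_t^\top(M_t-M_s),
\end{align*}
and the Cauchy--Schwarz inequality gives the bound.
If $\Phi_t=\Phi_s$, then $u_t=u_s$, and the martingale $u_s^\top(M_\cdot-M_s)$ has zero quadratic variation on $[s,t]$.
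Using this for rational $s$, and continuity, we get the second assertion.
\proofend

The following proposition is the core of the argument.
Put $\Gamma_0:=\Gamma-\Phi_0vv^\top$.
This matrix is positive semidefinite, and
\begin{equation}\label{progress}
\Phi_t-\Phi_0=\min_{u\in\cH}u^\top(\Gamma_0+J_t)u .
\end{equation}
Fix a countable dense subset $\cH_0$ of $\cH$, and let $\xi$ be uniform on $[1/4,1/2]$ and independent of $(Z,Z')$.

\begin{Pro}\label{Pro_step}
In the elementary model, for each $\gamma>0$ there is a non-random, non-empty finite set $\cU\subset\{u\in\cH_0:u^\top\Gamma_0u\leq\gamma/2\}$ such that the time
\[
\tau:=\max_{u\in\cU}\ \inf\{t:u^\top J_tu>\gamma\xi\}
\]
satisfies
\[
\Phi_\tau-\Phi_0\leq\gamma\qquad\text{and}\qquad\EE\exp\bigl(c\,Q[0,\tau]-K_p(\Phi_\tau-\Phi_0)/\gamma\bigr)\leq\tfrac14 .
\]
\end{Pro}

\noindent{\bf Proof.}
Rescaling $f$ and $\Gamma$, we take $\gamma=1$.
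The first inequality holds for every such $\cU$, by \eqref{progress}.
Let $n\geq2$ be an integer, to be chosen later, and put $\delta:=n^{-4}$, $\varepsilon:=\delta/100$.
Let $\vartheta$ be the first time at which $\Phi_t-\Phi_0=\varepsilon\delta$.
We construct $\cU$, with at most $n^2$ elements, so that
\begin{equation}\label{failure}
\PP(\tau<\vartheta)\leq(6p+2+6^{p+1})/n .
\end{equation}

Let $S^\pm:=\max_{t\leq\vartheta}(\pm Z_t)$.
Taking quantiles and breaking ties at random, we find numbers $0=m_0^\pm\leq\cdots\leq m_{n-1}^\pm<m_n^\pm=\infty$ and random indices $\mathsf i,\mathsf j$, each uniform on $\{0,\ldots,n-1\}$, with
\[
m^-_{\mathsf i}\leq S^-\leq m^-_{\mathsf i+1},\qquad m^+_{\mathsf j}\leq S^+\leq m^+_{\mathsf j+1}.
\]
For $i<n$, put $G_i^\pm:=2\int_0^{m_i^\pm}(ff^\top)(\pm z)(m_i^\pm-z)\,\dd z$.
Almost surely, $Z$ passes each of these finitely many levels immediately after hitting it.
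Hence $\vartheta$ lies between the hitting times of $m^+_{\mathsf j}$ and $m^+_{\mathsf j+1}$, and similarly on the negative side.
We apply Lemma \ref{Lem_comp} to every level, on the two half-lines separately.
Outside an event of probability at most $(6p+2)/n$, we get $\mathsf i,\mathsf j\leq n-2$ and
\begin{equation}\label{sandwich}
\delta(G^-_{\mathsf i}+G^+_{\mathsf j})\preceq J_\vartheta\preceq\delta^{-1}(G^-_{\mathsf i+1}+G^+_{\mathsf j+1}).
\end{equation}

The function
\[
\Psi(i,j):=\min_{u\in\cH}u^\top(\Gamma_0+G_i^-+G_j^+)u
\]
is non-decreasing in both variables, and $\Psi(0,0)=0$.
For each pair with $\Psi(i,j)<16\varepsilon$, we put into $\cU$ one point of $\cH_0$ at which this quadratic form is below $16\varepsilon$.
Call a pair $(i,j)$ with $i,j\leq n-2$ \emph{bad} if
\[
\Psi(i,j)\leq\varepsilon\qquad\text{and}\qquad\Psi(i+1,j+1)\geq16\varepsilon .
\]
By \eqref{progress}, the lower bound in \eqref{sandwich} implies $\Psi(\mathsf i,\mathsf j)\leq\varepsilon$.
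If $(\mathsf i,\mathsf j)$ is not bad, then by the upper bound some $u\in\cU$ has $u^\top J_\vartheta u\leq16\varepsilon/\delta<1/4$, and so $\tau\geq\vartheta$.
For \eqref{failure} it therefore suffices to cover the bad pairs by $3\cdot6^p$ rows and $3\cdot6^p$ columns.

Take a maximal family $(i_k,j_k)$, $k=1,\ldots,r$, of bad pairs in distinct rows and distinct columns.
Its rows and columns cover all bad pairs, so we need $r\leq3\cdot6^p$.
Order it so that $i_1<\cdots<i_r$.
Then $j_1>\cdots>j_r$, since $i_k<i_l$ and $j_k<j_l$ would give $\Psi(i_k+1,j_k+1)\leq\Psi(i_l,j_l)\leq\varepsilon$.
Let $z_l\in\cH$ attain $\Psi(i_l,j_l)$.
For fixed $k$, put $P^-:=\Gamma_0+G^-_{i_k+1}$ and $P^+:=G^+_{j_k+1}$, so that
\[
z_l^\top P^+z_l\leq\varepsilon\quad(l<k),\qquad z_l^\top P^-z_l\leq\varepsilon\quad(l>k).
\]
Let $w\in\cH$ attain $\lambda:=\Psi(i_k+1,j_k+1)\geq16\varepsilon$.
Then $(P^-+P^+)w=\lambda v$.
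Hence the linear functional $\chi_k(u):=w^\top P^+u/\lambda$ satisfies $1-\chi_k(u)=w^\top P^-u/\lambda$ on $\cH$.
As $w^\top P^\pm w\leq\lambda$, the Cauchy--Schwarz inequality yields
\[
|\chi_k(z_l)|\leq\tfrac14\quad(l<k),\qquad|\chi_k(z_l)-1|\leq\tfrac14\quad(l>k).
\]
For even $k$, the vectors $(\chi_k(z_l))_{l\text{ odd}}$ lie in one space of dimension at most $p$.
In the maximum norm they have length at most $5/4$ and mutual distances at least $1/2$.
Comparing the volumes of balls of radii $1/4$ and $3/2$, we see that there are at most $6^p$ of them.
Thus $r\leq2\cdot6^p+1$, which proves \eqref{failure}.

The density of $\xi$ is at most $7$ times the standard exponential density.
Applying Proposition \ref{Pro_exp} with $k=(u^\top f)^2$ and summing over $u\in\cU$, we get $\EE\ee^{c_0Q[0,\tau]}\leq C_pn^2$.
Let $c:=c_0/4$.
By H\"older's inequality and \eqref{failure}, the expectation in the statement is at most
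\[
(C_pn^2)^{1/4}\bigl((C_p/n)^{3/4}+\ee^{-K_p\varepsilon\delta}\bigr).
\]
This is at most $1/4$ if first $n$ and then $K_p$ are chosen large enough, depending only on $p$.
\proofend

We return to the model \eqref{regression}.
There we set $\Phi_0:=N_0:=0$, and call a time $T$ \emph{admissible} if $T=0$ or $I_T$ is invertible.

\begin{Thm}\label{Thm_mod}
Suppose {\rm(A)}, and let $r,x>0$.
With probability at least $1-\ee^{-x}$, for all admissible $s<t$ with $\Phi_t<r$ we have
\begin{equation}\label{modulus}
|N_t-N_s|^2\leq\Delta\Bigl(C_p\log\frac{\ee r}{\Delta}+Cx\Bigr),\qquad\Delta:=\Phi_t-\Phi_s,
\end{equation}
the right hand side being $0$ if $\Delta=0$.
\end{Thm}

\noindent{\bf Proof.}
Rescaling $f$, we take $r=1$.
First we prove the assertion, for all $s<t$, in the elementary model.

A \emph{word} is a finite non-decreasing sequence of positive integers.
We attach a finite stopping time $\tau_w$ to each word $w$, starting with $\tau_\emptyset:=0$.
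Given $\tau_w$, we obtain $\tau_{wj}$ by applying Proposition \ref{Pro_step} to the processes restarted at $\tau_w$, with $\gamma=2^{-j}$, $\Gamma=I_{\tau_w}$, the functions $f$ and $h$ shifted by $Z_{\tau_w}$, and a fresh copy of $\xi$.
The set $\cU$ can be chosen measurably: we take the first finite subset of $\cH_0$, in a fixed enumeration, which has the stated properties.

Let $q_w$ be the sum of $Q[\cdot,\cdot]$ over the successive steps of $w$.
Let $d_w$ be the sum of the increments of $\Phi$ over these steps, each divided by the $\gamma$ of its step.
By the strong Markov property, $\EE\exp(cq_w-K_pd_w)\leq4^{-|w|}$, where $|w|$ is the length of $w$.
Hence the sum $\Sigma_j$ of $\exp(cq_w-K_pd_w)$ over all words with letters in $\{1,\ldots,j\}$ has expectation at most $(4/3)^j$.
With probability at least $1-\ee^{-x}$, we thus have $\Sigma_j\leq3^j\ee^x$ for all $j\geq1$.
We work on this event.
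For every word with letters at most $j$,
\begin{equation}\label{cost}
cq_w\leq K_pd_w+2j+x .
\end{equation}
Moreover, since $\Sigma_j<\infty$, appending the letter $j$ repeatedly drives $d_w$, and so $\Phi_{\tau_w}$, to infinity.

Let $s<t$ and $\Phi_t<1$.
By Lemma \ref{Lem_two} we may suppose $\Delta>0$, and we choose $k\geq0$ with $2^{-k-1}<\Delta\leq2^{-k}$.
Let $t'$ be either $s$ or $t$.
Define targets $\phi_j:=\Phi_s$ for $j\leq k$ and $\phi_j:=\Phi_{t'}$ for $j>k$.
Put $w_0:=\emptyset$, and obtain $w_j$ from $w_{j-1}$ by appending the letter $j$ as long as the current value of $\Phi$ is below $\phi_j-2^{-j}$.
Write $t_j:=\tau_{w_j}$.
A step with letter $j$ increases $\Phi$ by at most $2^{-j}$, so
\[
\phi_j-2^{-j}\leq\Phi_{t_j}\leq\phi_j,
\]
and the second inequality is strict unless $w_j=\emptyset$.
It follows that $t_j\leq t'$ and $\Phi_{t_j}\to\Phi_{t'}$.
By continuity and Lemma \ref{Lem_two}, $N_{t_j}\to N_{t'}$.
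Further, $\Phi_{t_j}-\Phi_{t_{j-1}}\leq2^{2-j}$ for all $j$, including $j=k+1$, whence $d_{w_j}\leq4j$.
By Lemma \ref{Lem_two}, \eqref{subadd} and \eqref{cost},
\[
|N_{t_j}-N_{t_{j-1}}|^2\leq2^{2-j}q_{w_j}\leq2^{-j}(C_pj+Cx).
\]
The time $t_k$ is the same for both choices of $t'$.
Therefore
\[
|N_t-N_s|\leq2\sum_{j>k}2^{-j/2}(C_pj+Cx)^{1/2},
\]
which yields \eqref{modulus}.

Now consider the general case.
By conditioning, we may suppose that $Y_0$ is non-random.
By Theorem \ref{Thm_time}, the process $(I_T,M_T)_{T\geq0}$ has the same law as
\[
\Bigl(\int_0^{A_T}(\widetilde f\widetilde f^\top)(Z_t)\,\dd t,\ \int_0^{A_T}\widetilde{hf}(Z_t)\,\dd\overline Z_t\Bigr)_{T\geq0}.
\]
Indeed, the integrals with respect to $B$ and $Z'$ are conditionally centered Gaussian processes with the same covariance.
This process is a limit, locally uniformly in probability, of elementary models with $\Gamma\to0$, evaluated at the times $A_T$.
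To see this, first truncate $\widetilde f$ to a bounded function with bounded support and use dominated convergence.
Then approximate by step functions in $L^2$, using that $z\mapsto L_t^z$ is bounded.
Linear independence is achieved by an arbitrarily small perturbation.
Pass to an almost surely convergent subsequence.
If \eqref{modulus} fails for some admissible $s<t$ with $\Phi_t<1$, then it fails in all but finitely many of the approximating models.
Fatou's lemma completes the proof.
\proofend

\section{Strong consistency of the LSE}\label{sec_cons}

Our main result is the following.

\begin{Thm}\label{Thm_main}
Consider the model \eqref{regression} under assumption {\rm(A)}, and let $v\in\RR^p\setminus\{0\}$.
\begin{itemize}
\item[{\rm(i)}] For every $x>0$, the bound \eqref{main} holds with probability at least $1-\ee^{-x}$.
\item[{\rm(ii)}] Almost surely on the event $\{s_T\to0\}$, we have $v^\top\htheta_T\to v^\top\theta$ and
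\[
\limsup_{T\to\infty}\frac{|v^\top(\htheta_T-\theta)|^2}{s_T^2\log\log(1/s_T)}\leq C .
\]
\item[{\rm(iii)}] Almost surely on the event that $I_T$ is eventually invertible, $\htheta_T$ has a finite limit.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
For each $k\in\ZZ$, apply Theorem \ref{Thm_mod} with $r=2^k$ and with $x+2\log(|k|+3)$ in place of $x$.
The exceptional probabilities sum to less than $\ee^{-x}$.
If $2^{k-1}\leq\Phi_T<2^k$, then \eqref{modulus} with $s=0$ gives $N_T^2\leq\Phi_T(C_p+C\log(|k|+3)+Cx)$.
Dividing by $\Phi_T^2$ we obtain (i), and (ii) follows by letting $x\to\infty$.
On the event $\{\Phi_\infty<\infty\}$, \eqref{modulus} with large $r$ and $x$ shows that $N_T$, and hence $N_T/\Phi_T$, converges almost surely.
Together with (ii), applied to the coordinate vectors, this proves (iii).
\proofend

For $p=1$ and $h=1$, $N$ is a time-changed Wiener process, so the iterated logarithm cannot be removed.
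The condition $s_T\to0$ is easy to check.
Once $I_T$ is invertible, the sets $\{u\in\cH:u^\top I_Tu\leq r\}$ are compact and decrease in $T$, and hence
\begin{equation}\label{criterion}
s_T\to0\qquad\Longleftrightarrow\qquad\int_0^\infty(u^\top f(Y_t))^2\,\dd t=\infty\quad\text{for all $u\in\cH$.}
\end{equation}

Next we show that this condition is minimal.
Consider the equation
\begin{equation}\label{scalar}
\dd Y_t=\bigl(\mu_0(Y_t)+\theta^\top\varphi(Y_t)\bigr)\dd t+\sigma(Y_t)\,\dd W_t,
\end{equation}
with a non-random initial value in the interior of $E$, and with $\theta$ in an open set $\Theta\subset\RR^p$.
Putting $\dd R_t=(\dd Y_t-\mu_0(Y_t)\,\dd t)/\sigma(Y_t)$, we obtain \eqref{regression} with $f=\varphi/\sigma$, $h=1$ and $\varrho=1$.
Then $\htheta_T$ is the MLE, that is, the maximizer over $\RR^p$ of the Girsanov log-likelihood.

\begin{Thm}\label{Thm_equiv}
Suppose that for every $\theta\in\Theta$ the solution of \eqref{scalar} is unique in law from each starting point, {\rm(A)} holds, and $I_T$ is almost surely eventually invertible.
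For $v\ne0$ the following are equivalent:
\begin{itemize}
\item[{\rm(i)}] some estimator of $v^\top\theta$ based on $(Y_t)_{t\in[0,T]}$ is weakly consistent for all $\theta\in\Theta$;
\item[{\rm(ii)}] $s_T\to0$ almost surely for all $\theta\in\Theta$;
\item[{\rm(iii)}] the MLE of $v^\top\theta$ is strongly consistent for all $\theta\in\Theta$.
\end{itemize}
\end{Thm}

\noindent{\bf Proof.}
By Theorem \ref{Thm_main}, only (i)$\Rightarrow$(ii) needs a proof.
Suppose that $\PP_\theta(\Phi_\infty<\infty)>0$.
First we find a non-random $u\in\cH$ with $\PP_\theta(\sup_Tu^\top I_Tu<\infty)>0$.
We use Theorem \ref{Thm_time}.
If $A_\infty=\infty$, the local times of $Z$ tend to infinity locally uniformly, so $\lambda_{\min}(I_T)\to\infty$, a contradiction.
Hence, by symmetry, we may suppose that $\PP_\theta(A_\infty=H_m,\ \Phi_\infty\leq r)>0$ for some $m,r\in(0,\infty)$.
By (A) and the positivity of local times, $\widetilde f$ is square integrable on $[0,m']$ for $m'<m$.
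Lemma \ref{Lem_comp}, with a fixed small $\delta$, shows that
\[
\min_{u\in\cH}\int_0^{m'}(u^\top\widetilde f(z))^2(m'-z)\,\dd z
\]
stays bounded as $m'\uparrow m$.
These quadratic forms increase with $m'$, and their kernels are eventually constant.
By compactness modulo this kernel, some $u\in\cH$ has $\int_0^m(u^\top\widetilde f(z))^2(m-z)\,\dd z<\infty$.
Thus $\int_0^m(u^\top\widetilde f(z))^2L_{H_m}^z\dd z$ has finite mean.
On $\{A_\infty=H_m\}$, the process $\fs(Y_T)$ is positive from some finite time on, so $\sup_Tu^\top I_Tu<\infty$ almost surely on this event.

Choose $r'$ so that $\zeta:=\inf\{T:u^\top I_Tu>r'\}$ is infinite with positive probability, and $\varepsilon>0$ so that $\theta+\varepsilon u\in\Theta$.
By Girsanov's theorem and uniqueness in law, the laws of $Y$ stopped at $\zeta$ under $\theta$ and $\theta+\varepsilon u$ are equivalent.
Hence the laws of $Y$ are equivalent on $\{\zeta=\infty\}$.
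Along a subsequence, an estimator as in (i) would converge almost surely to $v^\top\theta$ under the first law and to $v^\top\theta+\varepsilon$ under the second, which is impossible.
\proofend

\begin{Rem}
Theorem \ref{Thm_main} fails if the regressors are functions of a two-dimensional diffusion, even of $(t,Y_t)$.
The following is a continuous time version of a phenomenon known for explosive autoregressions, see Phillips and Magdalinos \cite{PM}.
Let
\[
\dd Y_t=(\theta_1Y_t+\theta_2\ee^t)\,\dd t+\dd W_t,\qquad Y_0=0,\qquad\theta=v=(1,0)^\top .
\]
Then $Y_t=U_0\ee^t-U_t$, where $U_t:=\int_t^\infty\ee^{t-s}\dd W_s$ is a stationary Ornstein--Uhlenbeck process with variance $1/2$.
Almost surely, $U_T=O(\sqrt{\log T})$ and $\int_0^T\ee^t\dd W_t=O(\ee^T\sqrt{\log T})$.
So $\Phi_T=\min_z\int_0^T(Y_t-z\ee^t)^2\dd t\sim T/2$, and the minimizer is $U_0+O(\ee^{-T}\sqrt{\log T})$.
Applying It\^o's formula to $(Y_t-z\ee^t)^2$ for non-random $z$, and then substituting $z=U_0$, we get
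\[
\int_0^TY_t\,\dd W_t-U_0\int_0^T\ee^t\,\dd W_t=\tfrac12(U_T^2-U_0^2-T)-\int_0^TU_t^2\,\dd t\sim-T .
\]
Hence $N_T\sim-T$.
Although $s_T\to0$, the LSE of $\theta_1=1$ converges almost surely to $-1$.
\proofend
\end{Rem}

\section{Application to the Heston model}\label{sec_Heston}

Consider \eqref{Heston} with an initial value independent of $(W,B)$ such that $Y_0>0$.
The point $0$ is inaccessible for $Y$ if $2a\geq\sigma_1^2$, and instantaneously reflecting otherwise, so $Y$ is a diffusion as in (A).
For a weight function $w$, put $f(y):=\sqrt{w(y)}\,(1,-y)^\top$ and
\[
\begin{bmatrix}\widehat a_T&\widehat\alpha_T\\ \widehat b_T&\widehat\beta_T\end{bmatrix}:=I_T^{-1}\int_0^Tw(Y_t)\begin{bmatrix}1\\-Y_t\end{bmatrix}\begin{bmatrix}\dd Y_t&\dd X_t\end{bmatrix}.
\]
The matrix $I_T$ is invertible for $T>0$, since $Y$ is not constant on $[0,T]$.
The weight $w=1$ gives the LSE of \cite{BNP}, and $w(y)=1/y$ gives the MLE of \cite{BP}.
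Up to the factors $\sigma_1$ and $\sigma_2$, the errors of the two columns have the form $I_T^{-1}M_T$ with $h(y)=\sqrt{yw(y)}$, and with correlations $1$ and $\varrho$, respectively.

\begin{Cor}
{\rm(i)} Let either $w(y)=1/y$ and $2a\geq\sigma_1^2$, or $w(y)=1/(1+y)$ and $a>0$.
Then the estimator of $(a,b,\alpha,\beta)$ is strongly consistent if $b\geq0$, and that of $(b,\beta)$ is strongly consistent if $b<0$.

\noindent{\rm(ii)} The unweighted LSE of $(b,\beta)$ is strongly consistent for all $a>0$ and all $b\in\RR$.
\end{Cor}

\noindent{\bf Proof.}
We use the following standard facts, see \cite{Ove}, \cite{BP} and \cite[Section XI.1]{RY}.
The process $Y$ is recurrent if $b>0$, or if $b=0$ and $2a\leq\sigma_1^2$; otherwise $Y_t\to\infty$.
If $b<0$, then $\ee^{bt}Y_t$ has a finite positive limit almost surely.
If $b=0$, then $Y$ is a multiple of a squared Bessel process, $Y_t=O(t\log t)$ almost surely, and
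\begin{equation}\label{Laplace}
\EE\exp\Bigl(-\lambda\int_0^TY_t\,\dd t\Bigr)\leq\bigl(\cosh(\sigma_1T\sqrt{\lambda/2})\bigr)^{-2a/\sigma_1^2},\qquad\lambda>0 .
\end{equation}

(i) Here $|h|\leq1$.
In the recurrent case, $\int_0^\infty w(Y_t)(u_1-u_2Y_t)^2\dd t=\infty$ for all $u\ne0$.
If $Y_t\to\infty$, this integral is infinite whenever $u_2\ne0$.
If moreover $b=0$, it is also infinite when $u_2=0\ne u_1$, because $Y_t=O(t\log t)$.
Now \eqref{criterion} and Theorem \ref{Thm_main} apply.

(ii) The case $b>0$ is \cite[Theorem 4.1]{BNP}, so let $b\leq0$ and $v=(0,1)^\top$.
Then $s_T^{-2}=\int_0^T(Y_t-\overline Y_T)^2\dd t$, where $\overline Y_T:=T^{-1}\int_0^TY_t\,\dd t$.
Put $Y_T^*:=3+\max_{t\leq T}Y_t$.
For each $k\geq1$, apply \eqref{main} with $h(y)=\min(1,2^{-k}y)^{1/2}$ and with $x+2\log(k+1)$ in place of $x$.
Using the least $k$ with $2^k\geq Y_T^*$, we obtain that almost surely
\[
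|\widehat b_T-b|^2+|\widehat\beta_T-\beta|^2=O\Bigl(Y_T^*s_T^2\bigl(\log(2+|\log s_T|)+\log\log Y_T^*\bigr)\Bigr).
\]
As $Y_T^*\to\infty$, it suffices to check that $s_T^{-2}\geq(Y_T^*)^{3/2}$ eventually.
If $b<0$, then $Y_T^*$ and $s_T^{-2}$ are of exact order $\ee^{-bT}$ and $\ee^{-2bT}$.
If $b=0$, then \eqref{Laplace} with $T=n$, $\lambda=n^{-1.95}$ and the Borel--Cantelli lemma give $\overline Y_T\geq T^{0.9}$ eventually.
Hence eventually $s_T^{-2}\geq\int_0^1(Y_t-\overline Y_T)^2\dd t\geq T^{1.8}/2$, while $Y_T^*\leq T^{1.1}$.
\proofend

Part (i) covers the three situations in which Barczy and Pap \cite{BP} proved only weak consistency of the MLE: the subcritical case with $2a=\sigma_1^2$, the critical case, and the parameter $\beta$ in the supercritical case.

\end{document}
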